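# CLAMPING THE PREDICTION IN REBEL: SMALL-LOSS BOUNDS, A CONVEX BARRIER, AND THE OPTIMAL LOSS UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

REBEL improves a policy by fitting reward gaps with least squares, and its regret bound is the square root of the fitting error. Its authors asked whether another loss gives a better bound. We show that one does, and we determine the best possible gain under heavy-tailed noise. Suppose each round minimizes the loss exactly on $n$ pairs over a realizable class of log-cardinality $d$, and the base distribution covers an optimal policy with coefficient $C$. Let the noise have $p$-th moment at most $\sigma^p$ on average over contexts, $1<p\le2$, and put $\kappa=C\sigma(d/n)^{1-1/p}$. For $C\ge2$, $\sigma\ge1$, $d\ge2\log n$ and small $\kappa$, the best worst-case limiting regret is $\Theta(\sqrt\kappa)$ among convex losses and $\Theta(\kappa\log(1/\kappa))$ among all losses that ignore the order of the pair. The optimal loss divides the residual by the predicted gap, so it clamps the prediction instead of the target or the residual. Under the same realizability and coverage conditions, it gives a small-loss bound for rewards in $[0,1]$ that no convex loss attains, and a bound that adapts to the entropy of preference labels.

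## 1 INTRODUCTION

REBEL (Gao et al., 2024) turns policy optimization into a sequence of regressions. Each round fits the reward gap between two responses by a difference of policy log-ratios. If the mean squared error is $\varepsilon$ and the base distribution covers the comparator with coefficient $C$, the regret after many rounds is $O(\sqrt{C\varepsilon})$. Gao et al. asked whether a different loss could tighten this. The log loss does so when absolute costs are regressed (Foster & Krishnamurthy, 2021).

Anonymous (2026) examined the tied HL-Gauss cross-entropy and reached negative conclusions. That loss keeps the square root, and it is biased because it clamps the target. More generally, they showed that no locally quadratic loss admits a small-loss bound in terms of a supplied risk budget. They recommended the Huber loss, which clamps the residual, and left adaptivity to label noise open.

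A risk budget is not a sample size, however, and there is a third place to clamp. Differencing puts every decision at one known threshold, a gap of zero. A loss can concentrate its curvature there and saturate in the *prediction* elsewhere, while staying affine in the target and hence unbiased. With curvature $1/(|g|+\lambda)$, regret against a covered optimal policy is linear in the risk up to an additive $\lambda$. The statistical price is only $\log(1/\lambda)$.

**Contributions.** Table 1 summarizes the rates.

- *A better loss.* Changing only the loss gives variance-adaptive, heavy-tailed and small-loss bounds against a covered optimal policy (Theorems 1 and 2, Corollary 1). One setting of its parameter serves all three.
- *The exact optimum over losses.* Under averaged moment bounds, no convex loss improves on least squares by more than a constant. No loss improves on ours by more than a constant, and the logarithm is necessary (Theorem 3). Theorem 4 gives lower bounds in the small-loss regime.
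- *Labels and multiple turns.* The loss adapts to the entropy of Bradley–Terry labels (Theorem 5), and the linear transfer extends to finite-horizon MDPs (Theorem 6).

| Rewards | Best convex loss | Our loss | Every loss |
|---|---|---|---|
| averaged $p$-th moment | $\Theta(\sqrt\kappa)$ | $O(\kappa\log\frac1\kappa)$ | $\Omega(\kappa\log\frac1\kappa)$ |
| in $[0,1]$, optimal cost at most $L\in[\frac dn,\frac1C]$ | $\Theta(\sqrt{Cd/n})$ | $\widetilde O(C\sqrt{Ld/n}+C^2d/n)$ | $\Omega(C\sqrt{Ld/n})$ |

Table 1: **Worst-case limiting regret of REBEL** with a realizable class and a covered optimal policy, in the parameter ranges of Theorems 3 and 4.

**Related work.** Recent analyses of relative-reward regression treat the squared loss (Lee et al., 2026; Huang et al., 2026) or obtain fast rates from noiseless rewards (Kim et al., 2026). First- and second-order bounds through the log loss model the absolute cost or its distribution (Foster & Krishnamurthy, 2021; Wang et al., 2024). We borrow two ideas from Foster & Krishnamurthy: a self-bounding transfer inequality, and a hard instance in which noise on irrelevant contexts decides the fit. Han & Wellner (2019) show that heavy-tailed noise correlated with the design slows least squares.

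The closest positive results use betting. Li & Jun (2025) obtain variance-adaptive $L_1$ error for bounded labels by a min–max over pairs of hypotheses. Li et al. (2026) treat misspecification, and show that squared-loss and log-loss minimization pay the square root of the $L_1$ approximation error. Since $L_1$ error transfers linearly to regret (Anonymous, 2026, Remark C.3), such estimators give linear rates by replacing REBEL's fitting step. Classification-based reductions (Kakade & Langford, 2002) and importance weighting (Swaminathan & Joachims, 2015) replace the regression altogether. We ask what plain minimization of a per-pair loss can achieve.

Our loss is a quasi-likelihood (Wedderburn, 1974) built on the symlog map of Hafner et al. (2025). Weighting a proper loss near a decision threshold is classical (Schervish, 1989; Reid & Williamson, 2009), as is the square-root transfer of smooth surrogates (Frongillo & Waggoner, 2021). What is new is the analysis inside REBEL's iteration and the matching bounds over all losses.

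## 2 SETUP AND THE PREDICTION-CLAMPED OBJECTIVE

**REBEL with a general loss.** Contexts are drawn from $\rho$, and responses lie in a finite set. The reward $R(x,y)$ is random with mean $r(x,y)$, and $J(\pi)=\mathbb E_{\rho,\pi}r$. For a potential $f$ and a triple $z=(x,y,y')$, write $g_f(z)=f(x,y)-f(x,y')$ and $g^\star=g_r$. The class $\mathcal F$ of potentials is finite, with $\log|\mathcal F|\le d$ and $d\ge1$. We scale so that $|g^\star|\le1$ and $|g_f|\le1$ on $\mathcal F$.

A *loss* is any function $\ell:[-1,1]\times\mathbb R\to\mathbb R$ with $\ell(-g,-a)=\ell(g,a)$, so the order of the pair is irrelevant. It is *convex* if it is convex in $g$. Squared loss, Huber loss and winsorized squared loss are convex. So is tied HL-Gauss when its interior contains $[-1,1]$ (Anonymous, 2026, Theorem 1).

Round $t$ draws $n$ independent triples from $\mathcal D_t=\rho\otimes\pi_t\otimes\mu_t$, where $\mu_t$ is the base distribution. It forms targets $a=R(x,y)-R(x,y')$ from independent reward draws, and sets

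$$f_t\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\ell(g_f(z_i),a_i),\qquad \pi_{t+1}\propto\pi_te^{\eta f_t}.$$

Thus $g_t:=g_{f_t}$ is REBEL's scaled log-ratio difference. For a comparator $\pi^\star$, put

$$\mathrm{Reg}_T=J(\pi^\star)-\frac1T\sum_{t<T}\mathbb EJ(\pi_t),\qquad \Delta^\star=\mathbb E_x\max_yr(x,y)-J(\pi^\star).$$

The comparator is *optimal* if $\Delta^\star=0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Assumption 1** (Coverage). $\pi^\star(y|x)\le C\mu_t(y|x)$ for all $t,x,y$, and $D_0:=\mathbb E_x\mathrm{KL}(\pi^\star\|\pi_0)<\infty$.

**Assumption 2** (Realizability of gaps). $g^\star=g_f$ for some $f\in\mathcal F$.

**The objective.** Fix $\lambda\in(0,1/2]$. Let $\psi(g)=\operatorname{sign}(g)\log(1+|g|/\lambda)$ and $\Lambda=\psi(1)>1$. Our loss is

$$\ell_\lambda(g,a)=\int_0^g\frac{s-a}{|s|+\lambda}\,ds=|g|-\lambda|\psi(g)|-a\,\psi(g).$$

It is a mixture of squared losses whose prediction is clipped to $[-\tau,\tau]$, as differentiation in $g$ confirms:

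$$\ell_\lambda(g,a)=\int_0^\infty\frac{(\mathrm{clip}_\tau(g)-a)^2-a^2}{2(\tau+\lambda)^2}\,d\tau .$$

Define $B(u,v)=\int_u^v\frac{s-u}{|s|+\lambda}\,ds\ge0$. Then

$$\ell_\lambda(v,a)-\ell_\lambda(u,a)=B(u,v)-(a-u)\big(\psi(v)-\psi(u)\big).\tag{1}$$

Hence $B(u,v)$ is the excess risk of predicting $v$ for any target with mean $u$. There is no boundary bias.

## 3 RATES ARE IMPROVED: CALIBRATION, REDUCTION, AND FITTING

Proofs are in Appendices A and B.

### 3.1 Relative calibration

**Lemma 1.** *Let $u,v\in[-1,1]$, $\gamma\in(0,1/4]$ and $\omega=|\psi(v)-\psi(u)|$.*

1. $|v-u|\le\gamma(|u|+\lambda)+B(u,v)/\gamma$.
2. $(|u|+\lambda)\,\omega^2\le4\Lambda B(u,v)$, $\;\lambda\omega^2\le2B(u,v)$, *and* $B(u,v)\le4\Lambda$.

Part 1 controls the prediction error linearly in the risk, up to a fraction of the true gap. Part 2 controls the variance of the noise term in (1).

### 3.2 Performance bound

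For any reference gaps $g_t^\circ=g_{f_t^\circ}$ with $f_t^\circ\in\mathcal F$, let

$$\bar\varepsilon=\frac1T\sum_{t<T}\mathbb E\,\mathbb E_{\mathcal D_t}\big[B(g_t^\circ,g_t)+|g^\star-g_t^\circ|\big].$$

Under Assumption 2 we take $g_t^\circ=g^\star$, and $\bar\varepsilon$ is the average excess risk.

**Theorem 1** (Linear transfer). *Under Assumption 1, with $\eta\le1/4$, any sequence $f_t\in\mathcal F$ satisfies*

$$\mathrm{Reg}_T\le\frac{2D_0}{\eta T}+4\eta\Delta^\star+8\sqrt{C\bar\varepsilon\,(\lambda+2\Delta^\star)}+32\,C\bar\varepsilon .$$

*For an optimal comparator, $\mathrm{Reg}_T\lesssim D_0/(\eta T)+\lambda+C\bar\varepsilon$.*

*Proof idea.* Against an optimal response, the true gap is the regret itself. The fraction of it lost in Lemma 1 can be moved to the left-hand side.

The term $\sqrt{C\bar\varepsilon\lambda}$ is the square root that Anonymous (2026) proved unavoidable at fixed curvature. The next result shows that shrinking $\lambda$ is nearly free.

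### 3.3 The cost of the fit

**Theorem 2** (Excess risk). *Fix $f^\circ\in\mathcal F$ with gap $g^\circ$. Suppose $a_i=g^\circ(z_i)+\xi_i+c_i$, where:*

- *the pairs $(z_i,\xi_i)$ are i.i.d., with $\mathbb E[\xi|z]=0$ and $|\xi|\le M$;*
- *$\mathbb E[\xi^2|z]\le b_0+b_1|g^\circ(z)|+w(z)$, with $b_0,b_1,w\ge0$ and $\mathbb Ew\le W$;*
- *the $c_i$ are arbitrary, with $\mathbb E\frac1n\sum_i|c_i|\le\zeta$.*

*Then every empirical minimizer $\hat f$ of $\ell_\lambda$ satisfies*

$$\mathbb E\,\mathbb E_zB(g^\circ,g_{\hat f})\le4\Lambda\zeta+8\Lambda\sqrt{\frac{Wd}n}+\Big(16\Lambda(1+b_1+M)+\frac{8b_0}\lambda\Big)\frac dn .$$

The decomposition is used only in the analysis. The algorithm truncates nothing. For heavy tails we use the condition

$$\mathbb E_x\max_y\mathbb E|R(x,y)-r(x,y)|^p\le\sigma^p,\qquad\text{and write}\quad\epsilon_n:=\sigma(d/n)^{1-1/p}.\tag{2}$$

It allows asymmetric noise that is concentrated on a few contexts.

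**Corollary 1** (Rates). *Under Assumptions 1 and 2, let $\pi^\star$ be optimal, $\eta\le1/4$, and $E=D_0/(\eta T)+\lambda$.*

*(a) Under (2) with $p\in[1,2]$, $\;\mathrm{Reg}_T\lesssim E+C\Lambda(\epsilon_n+d/n)$.*

*(b) For rewards in $[0,1]$ and $L^\star=1-J(\pi^\star)$, $\;\mathrm{Reg}_T\lesssim E+C\Lambda\sqrt{L^\star d/n}+C^2\Lambda^2d/n$.*

*(c) For rewards in $[0,1]$, also $\mathrm{Reg}_T\lesssim E+Cd/(\lambda n)$.*

*Part (a) survives two perturbations at an added cost of $C\Lambda\zeta$: replacing Assumption 2 by $\min_f\mathbb E_{\mathcal D_t}|g^\star-g_f|\le\zeta$ for all $t$, and corrupting the targets arbitrarily by mean absolute amount $\zeta$ per round.*

With $\lambda=1/n$, parts (a) and (b) hold simultaneously, without knowledge of $C$, $d$, $\sigma$, $p$ or $L^\star$. With $\lambda\asymp\sqrt{Cd/n}$, part (c) recovers the least-squares rate.

## 4 WHY NO LOSS DOES BETTER: THE CONVEX BARRIER AND THE LOGARITHM

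Fix $n$ and $\eta\in(0,1/4]$. Consider all instances that satisfy (2) and Assumptions 1 and 2, with a fixed base distribution and an optimal comparator. Let $\mathrm{Floor}(\ell)$ be the supremum of $\limsup_T\mathrm{Reg}_T$ over these instances and over rules for breaking ties between minimizers. The loss may depend on $n,\eta,C,d,p,\sigma$, and it need not be continuous or unbiased.

**Theorem 3** (The optimal loss). *There is an absolute $\kappa_0>0$ such that the following holds. If $C\ge2$, $\sigma\ge1$, $1<p\le2$, $d\ge2\log n$ and $\kappa:=C\epsilon_n\le\kappa_0$, then*

$$\inf_{\ell\text{ convex}}\mathrm{Floor}(\ell)\asymp\sqrt\kappa,\qquad\qquad\inf_\ell\mathrm{Floor}(\ell)\asymp\kappa\log(1/\kappa).$$

*The first rate is attained by the squared loss and the second by $\ell_\lambda$ with $\lambda=\kappa$.*

With finite variance, the rates in $n$ are $n^{-1/4}$ and $n^{-1/2}\log n$.

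*Proof idea.* A decoy potential misranks a rarely sampled optimal response, and pays for this by fitting noise elsewhere. A convex loss rewards a large move on the noise far more than it penalizes a small misranking. This gives the square root.

A non-convex loss faces a different constraint. Mirror descent adds up the fitted potentials, so a rare error of size $s$ can cancel many small correct updates. The loss must therefore charge in proportion to $s$ at every scale. To stay nearly unbiased, it must then respond to the target by a fixed amount in each dyadic scale. These responses add up over $\log(1/\kappa)$ scales, and their sum multiplies the noise (Appendix C).

**Theorem 4** (Small-loss lower bounds). *There are absolute $c,d_0>0$ such that the following holds for $C\ge2$, $d\ge d_0$, $n\ge Cd$ and $\eta\le1/4$. Each instance below has binary rewards and satisfies Assumptions 1 and 2 with an optimal comparator.*

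1. *For every convex loss, there are an instance with $L^\star\le d/n$ and a tie-breaking rule with $\mathrm{Reg}_T\ge c\sqrt{Cd/n}$ for all $T$.*
2. *For every loss and every $L\in[d/n,1/C]$, there are an instance with $L^\star\le L$ and a tie-breaking rule with $\mathrm{Reg}_T\ge cC\sqrt{Ld/n}$ for all $T$.*

On the instances of part 1, Corollary 1(b) gives limiting regret $O(C^2d\log^2n/n)$. Part 2 matches the leading term of that corollary up to a logarithm. All four lower bounds hold for every iterate, with two responses and $D_0=O(\log(n/\eta))$.

## 5 EXTENSIONS

Proofs are in Appendix D.

### 5.1 Preference labels

Let the target be a label $a\in\{\pm1\}$ with mean $\chi(g^\star)$, where $\chi(u)=\tanh(u/2)$. This is the Bradley–Terry model. Allow gaps up to $\bar g\ge1$, and fit with the loss $\ell_\lambda(\chi(g_f),a)$. Let $\mathcal H$ be the expected conditional entropy of the label, averaged over rounds, with pairs $y=y'$ counted as zero.

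**Theorem 5** (Label-noise adaptivity). *Under Assumptions 1 and 2, with $\pi^\star$ optimal and $\eta\le1/\bar g$,*

$$\mathrm{Reg}_T\lesssim\frac{\bar gD_0}{\eta T}+\bar g^2\Big(\lambda+C\Lambda\sqrt{\mathcal Hd/n}+C\Lambda d/n\Big).$$

For covered optimal comparators, this is the guarantee asked for in Remark C.3(b) of Anonymous (2026). It has no factor $e^{\bar g}$.

### 5.2 Multiple turns

Consider an MDP with horizon $H$ and all returns in $[0,1]$. Let $\pi^\star$ be optimal from every state, with state law $d_h^\star$ at step $h$. Following Gao et al. (2025), round $t$ draws $s\sim\nu_h$, $y\sim\pi_t$ and $y'\sim\mu$ for each $h$. It fits the difference of two rollout returns and updates the policy state by state.

Define $\bar\varepsilon_h$ as in Section 3.2, with $g^\star$ the gap of $Q_h^{\pi_t}$. Theorem 2 bounds its excess-risk term. Let $D_0=\max_h\mathbb E_{d_h^\star}\mathrm{KL}(\pi^\star\|\pi_0)$.

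**Theorem 6** (Multi-turn transfer). *If $d_h^\star(s)\pi^\star(y|s)\le C\nu_h(s)\mu(y|s)$ for all $h,s,y$ and $\eta\le1/(8H)$, then*

$$\mathrm{Reg}_T\lesssim\frac{HD_0}{\eta T}+\lambda+H^2C\max_h\bar\varepsilon_h .$$

The corresponding least-squares term is $H\sqrt{C\varepsilon}$.

### 5.3 One pair per round

The rates above are in the batch size. A randomized fit attains the rate of Corollary 1(a) in the total number of pairs.

**Proposition 1.** *Take $n=1$ and draw $f_t$ with probability proportional to $\exp(-\beta\sum_{s<t}\ell_\lambda(g_f(z_s),a_s))$. For a suitable $\beta$ depending on $\lambda,\sigma,p,d,T$, the bound of Corollary 1(a) holds with $n$ replaced by $T$.*

## 6 DISCUSSION

### 6.1 Practical reading

The change to REBEL is to divide each residual in the gradient by $|g|+\lambda$, with $\lambda$ near the regret one hopes to reach. Target clamps and residual clamps that keep the loss convex cannot improve the worst-case rates of Table 1.

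### 6.2 Open problems

The lower-order term $C^2d/n$ in Corollary 1(b) is not matched by our lower bounds. It would also be useful to know for which classes $\ell_\lambda$ can be minimized efficiently.

### 6.3 Limitations

The improvement needs a covered comparator that is optimal or nearly so. When $\Delta^\star$ is constant, Theorem 1 returns to a square root. Coverage is assumed in every round, and we do not derive it for purely on-policy sampling.

The convex barrier of Theorem 3 uses noise concentrated on rare contexts. It says nothing about conditional moments that are bounded uniformly. Our optimality statements concern the choice of loss inside REBEL, not all algorithms. We assume exact minimization of a non-convex objective and report no experiments.

## REFERENCES

Anonymous. Categorical regression in REBEL: Rate preservation, boundary bias, and no general robustness. Under review, 2026.

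D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.

Z. Gao et al. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. *ICLR*, 2025.

D. Hafner, J. Pasukonis, J. Ba, and T. Lillicrap. Mastering diverse control tasks through world models. *Nature*, 2025.

Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, 2019.

A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

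S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

J. Lee et al. Pointwise or pairwise: When do pairwise losses help reward learning, provably? arXiv:2609.37209, 2026.

Y. Li and K.-S. Jun. Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584, 2025.

Y. Li, H. Han, and K.-S. Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

M. D. Reid and R. C. Williamson. Surrogate regret bounds for proper losses. *ICML*, 2009.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

A. Swaminathan and T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. *ICML*, 2015.

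K. Wang, O. Oertell, A. Agarwal, N. Kallus, and W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*, 2024.

R. W. M. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 1974.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.

## A CALIBRATION AND TRANSFER

### A.1 Proof of Lemma 1

Write $e=|v-u|$, $w=|u|+\lambda$ and $B=B(u,v)$. Between $u$ and $v$ we have $|s|+\lambda\le w+e$, so $B\ge e^2/(2(w+e))$. Therefore

$$e\le2B+\sqrt{2Bw}\le\gamma w+\Big(2+\frac1{2\gamma}\Big)B\le\gamma w+\frac B\gamma .$$

For part 2, parametrize the segment by $t=|\psi(s)-\psi(u)|\in[0,\omega]$ and let $e(t)=|s-u|$. Then $B=\int_0^\omega e(t)\,dt$ and $e'(t)=|s|+\lambda\ge\max\{\lambda,w-e(t)\}$. The first bound on $e'$ gives $B\ge\lambda\omega^2/2$. The second gives $e(t)\ge w(1-\exp(-t))$, so

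$$B\ge w\big(\omega-1+\exp(-\omega)\big)\ge\frac{w\omega^2}{2+\omega}\ge\frac{w\omega^2}{4\Lambda}.$$

The middle step holds because $\omega-2+(2+\omega)\exp(-\omega)$ vanishes at zero and is nondecreasing. The last uses $\omega\le2\Lambda$ and $\Lambda>1$. Finally, $B\le2\omega\le4\Lambda$. ∎

### A.2 Proof of Theorem 1

Let $\mathbb E_t^\star$ average over $x\sim\rho$, $y^\star\sim\pi^\star$ and $y\sim\pi_t$, with gaps evaluated at $(x,y^\star,y)$. Let $\mathbb E^\star$ also average over $t<T$ and over the run. Then $\mathbb E^\star g^\star=\mathrm{Reg}_T$.

The update satisfies

$$\log\frac{\pi_{t+1}(y^\star|x)}{\pi_t(y^\star|x)}=-\log\mathbb E_{y\sim\pi_t}e^{-\eta g_t}\ge\mathbb E_{y\sim\pi_t}\big[1-e^{-\eta g_t}\big].$$

Averaged over $x$ and $y^\star$, the left side telescopes to at most $D_0$. Hence

$$\mathbb E^\star\,\frac{1-e^{-\eta g_t}}\eta\le\frac{D_0}{\eta T}.\tag{3}$$

Since $|g_t|\le1$,

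$$\frac{1-e^{-\eta g_t}}\eta\ge g_t-\eta|g_t|\ge g^\star-\eta|g^\star|-2|g_t-g^\star|.$$

For every loss, therefore,

$$\mathbb E^\star g^\star\le\frac{D_0}{\eta T}+\eta\,\mathbb E^\star|g^\star|+2\,\mathbb E^\star|g_t-g^\star|.\tag{4}$$

Lemma 1, the triangle inequality and $1+\gamma\le1/\gamma$ give

$$|g_t-g^\star|\le\gamma(|g^\star|+\lambda)+\frac{B(g_t^\circ,g_t)+|g^\star-g_t^\circ|}\gamma .$$

The numerator is nonnegative and does not depend on the order of the pair. By Assumption 1, its mean under $\mathbb E^\star$ is at most $C\bar\varepsilon$. So

$$\mathbb E^\star g^\star\le\frac{D_0}{\eta T}+(\eta+2\gamma)\,\mathbb E^\star|g^\star|+2\gamma\lambda+\frac{2C\bar\varepsilon}\gamma .\tag{5}$$

Comparing both responses with the best one gives $\mathbb E^\star|g^\star|\le\mathrm{Reg}_T+2\Delta^\star$. For $\gamma\le1/8$ we have $\eta+2\gamma\le1/2$, and (5) yields

$$\mathrm{Reg}_T\le\frac{2D_0}{\eta T}+4\eta\Delta^\star+4\gamma(\lambda+2\Delta^\star)+\frac{4C\bar\varepsilon}\gamma .$$

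Take $\gamma=\min\{1/8,\sqrt{C\bar\varepsilon/(\lambda+2\Delta^\star)}\}$, or let $\gamma\to0$ if $\bar\varepsilon=0$. ∎

## B STATISTICAL BOUNDS

### B.1 Proof of Theorem 2

Let $B_f=B(g^\circ,g_f)$, $\bar B_f=\mathbb E_zB_f$, $u_f=\psi(g_f)-\psi(g^\circ)$ and $X_f=B_f-\xi u_f$. Write $P_n$ for the sample average. By (1) and $|u_f|\le2\Lambda$, the minimizer satisfies $P_nX_{\hat f}\le2\Lambda P_n|c|$.

Put $K=8\Lambda(1+b_1+M)+4b_0/\lambda$. We have $\mathbb EX_f=\bar B_f$ and $X_f\ge-2\Lambda M$. By Lemma 1(2),

$$\mathbb EX_f^2=\mathbb EB_f^2+\mathbb E\xi^2u_f^2\le\tfrac12K\bar B_f+4\Lambda^2W.$$

For $0<\beta\le1/K$, the inequality $e^s\le1+s+s^2$ for $s\le1$ gives

$$\mathbb Ee^{-\beta X_f}\le1-\tfrac12\beta\bar B_f+4\beta^2\Lambda^2W.\tag{6}$$

By independence, $\mathbb E\exp\{\beta n(\bar B_f/2-P_nX_f-4\beta\Lambda^2W)\}\le1$. Summing over $f$ and applying Jensen's inequality,

$$\mathbb E\max_f\big(\bar B_f/2-P_nX_f\big)\le4\beta\Lambda^2W+\frac d{\beta n}.$$

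Therefore

$$\mathbb E\bar B_{\hat f}\le4\Lambda\zeta+8\beta\Lambda^2W+\frac{2d}{\beta n}.\tag{7}$$

Choose $\beta=\min\{1/K,\sqrt{d/(4\Lambda^2Wn)}\}$. ∎

### B.2 Proof of Corollary 1

In each case, apply Theorem 2 conditionally on the past, and then Theorem 1.

(a) The noise $\xi_0=a-g^\star$ satisfies $\mathbb E|\xi_0|^p\le(2\sigma)^p$ under every $\mathcal D_t$. Let $M_0=2\sigma(n/d)^{1/p}$. Let $\xi$ be $\xi_0\mathbf 1\{|\xi_0|\le M_0\}$ minus its conditional mean, and let $c=\xi_0-\xi$. Then Theorem 2 applies with

$$b_0=b_1=0,\qquad M=2M_0,\qquad W=M_0^2d/n,\qquad\zeta=2M_0d/n.$$

Since $M_0d/n=2\epsilon_n$, we get $\bar\varepsilon\lesssim\Lambda(\epsilon_n+d/n)$. Misspecification and corruption are absorbed into $c$.

(b) Let $\bar c=1-r$. Then

$$\mathrm{Var}(a|z)\le\bar c(x,y)+\bar c(x,y')\le|g^\star|+2\bar c(x,y).$$

Take $M=2$, $b_0=0$, $b_1=1$ and $W=2(1-J(\pi_t))$. By Jensen's inequality,

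$$\bar\varepsilon\lesssim\Lambda\sqrt{(L^\star+\mathrm{Reg}_T)d/n}+\Lambda d/n.$$

Substitute this into Theorem 1 and solve for $\mathrm{Reg}_T$.

(c) Take $M=2$, $b_0=1$ and $b_1=W=0$, and use $\Lambda\le1/\lambda$. ∎

### B.3 Upper bounds in Theorem 3

The hypotheses imply $d/n\le\sqrt{d/n}\le\epsilon_n$. Corollary 1(a) with $\lambda=\kappa$ then gives $\mathrm{Floor}(\ell_\kappa)\lesssim\kappa\log(1/\kappa)$.

Half the squared loss satisfies (1) with $\psi(g)=g$ and $B(u,v)=(v-u)^2/2$. With $b_0=b_1=0$, the proof of Theorem 2 uses only $|\psi|\le\Lambda$ and $0\le B\le4\Lambda$, which now hold with $\Lambda=1$. The decomposition in B.2(a) gives mean squared error $O(\epsilon_n)$. Inequality (4), Cauchy–Schwarz and Assumption 1 give limiting regret $O(\sqrt\kappa)$.

For rewards in $[0,1]$, the identity $u_f^2=2B_f$ gives mean squared error $O(d/n)$ in the same way. This is the remaining upper bound in Table 1. ∎

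## C LOWER BOUNDS

### C.1 A trap

There are two responses, $0$ and $1$. We describe a context by the law of $A=R(x,1)-R(x,0)$, with $R(x,0)$ constant unless stated otherwise. We abbreviate $f(x,1)-f(x,0)$ to $f(x)$. A pair with $y=y'$ does not affect the fit. A *discordant* pair, with $y\ne y'$, contributes $\ell(f(x),A)$ in either order. Write $\phi(g)=\ell(g,1)$, and note that $\ell(\cdot,0)$ is even.

Every instance has three kinds of context.

- There are $m$ *target* contexts, each of mass $1/(2m)$. On these, $R(x,1)=1$ and $R(x,0)\sim\mathrm{Ber}(1-\delta)$, so $A\sim\mathrm{Ber}(\delta)$. We set $\mu(1|x)=1/C$ and $\pi_0(1|x)=\theta:=\eta\delta/(8n)$.
- On the *lure* contexts, specified below, $\mu$ and $\pi_0$ are uniform. A pair there is discordant with probability $1/2$, whatever $\pi_t$ is.
- Any remaining mass goes to a context with both rewards equal to $1$, uniform $\mu$ and $\pi_0$, and all predicted gaps zero.

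Since $C\ge2$, an optimal policy is covered. The class consists of $r$ and a list of *decoys*. If some decoy is a minimizer, we choose uniformly among the minimizing decoys.

An *ideal batch* is one in which the response drawn from the policy on a target context is always $0$. The law of its discordant pairs does not depend on the policy.

**Lemma C.1.** *Suppose the fit $f$ on an ideal batch satisfies $\mathbb Ee^{\eta f(x)}\le1-\eta\delta/4$ at every target context. Then every iterate has expected regret at least $\delta/8$.*

*Proof.* Draw i.i.d. ideal batches in advance, with fits $f_t'$, and let $S_t=\sum_{s<t}f_s'$. Obtain the real batches by redrawing the policy's response on target contexts from $\pi_t$.

Until some redrawn response equals $1$, the real and ideal fits agree, and $\pi_t(1|x)\le2\theta e^{\eta S_t(x)}$. The first such redraw occurs in round $t$ with probability at most $n\theta(1-\eta\delta/4)^t$. Summing over $t$, it ever occurs with probability at most $4n\theta/(\eta\delta)=1/2$.

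Hence $\mathbb E\pi_t(1|x)\le1/2+2\theta\le3/4$. The targets have total mass $1/2$ and gap $\delta$, so the regret is at least $\delta/8$. ∎

### C.2 Unseen spikes

Assume the hypotheses of Theorem 3. They give $n\ge d/\kappa^2$, so $n$, $n/d$ and $d\ge2\log n$ are all large when $\kappa_0$ is small. Put

$$k=\lfloor d/2\rfloor,\qquad\nu=\sigma(n/d)^{1/p}/360\ge1,\qquad q=1/(40\nu).$$

For $u\in[-\frac12,\frac12]$, the *spike lure with mean $u$* consists of $k$ contexts, each of mass $2\nu/n$. On each, $A=1$ with probability $1-q$. Otherwise $A=1-(1-u)/q$, which we call a spike. Then $\mathbb EA=u$ and

$$\mathbb E|A-u|^p\le2q\Big(\frac{1-u}q\Big)^p\le180\,\nu^{p-1}.$$

The total mass is at most $d\nu/n=\epsilon_n/360$, so these contexts contribute at most $\sigma^p/2$ to (2). All other contexts used for Theorem 3 are Bernoulli or noiseless, and contribute at most $1/2\le\sigma^p/2$.

Call a lure context *clean* if none of its discordant pairs in the batch is a spike. Let $Z$ count the discordant pairs in clean contexts. All of these have $A=1$.

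**Lemma C.2.** *With $c_1=1/2160$, $\Pr(Z\ge c_1n\epsilon_n)\ge3/4$.*

*Proof.* The number of discordant pairs in the lure is binomial with mean $k\nu$. By Chebyshev's inequality, it falls below $3k\nu/4$ with probability at most $16/(k\nu)\le1/20$.

A given one of them lies in an unclean context with probability at most $q+\nu q\le1/20$. By Markov's inequality, more than $k\nu/4$ do so with probability at most $1/5$.

Thus $Z\ge k\nu/2\ge d\nu/6=c_1n\epsilon_n$ with probability at least $3/4$. ∎

### C.3 Convex losses in Theorem 3

Take $m=1$ and the spike lure with mean $-1/2$. For each set $S$ of lure contexts there is a decoy. It predicts $-\delta$ on the target, $\delta$ on $S$, and the truth elsewhere. The class has $2^k+1\le e^d$ members.

Let $\tau=\phi(-\delta)-\phi(\delta)$. On the target, a pair with $A=0$ has the same loss under $\pm\delta$. So a decoy's extra loss there is $\tau U$, where $U$ counts discordant pairs with $A=1$. In an ideal batch $\mathbb EU=n\delta/(2C)$, and therefore

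$$\Pr(U\le5n\delta/C)\ge0.9.\tag{8}$$

If $\tau\le0$, the decoy with $S=\emptyset$ is always at least as good as $r$. If $\tau>0$, convexity gives

$$\phi(-\tfrac12)-\phi(\delta)\ge\frac{\frac12+\delta}{2\delta}\,\tau\ge\frac\tau{4\delta}.$$

The decoy whose $S$ is the set of clean contexts then saves at least $Z\tau/(4\delta)$ on the lure. Choose $\delta^2=c_1\kappa/20$, so that $c_1n\epsilon_n/(4\delta)=5n\delta/C$.

By Lemma C.2 and (8), a decoy is selected with probability at least $0.65$. Since $\eta\delta\le0.05$,

$$\mathbb Ee^{\eta f(x)}\le1-0.3\,\eta\delta+\eta^2\delta^2\le1-\eta\delta/4.\tag{9}$$

Lemma C.1 gives regret at least $\delta/8\gtrsim\sqrt\kappa$. ∎

### C.4 Arbitrary losses in Theorem 3

**Scales.** Let $N=\lfloor\frac12\log_2(1/\kappa)\rfloor$ and $s_j=2^{j-N-1}$ for $1\le j\le N$. Then $s_1\ge\sqrt\kappa\ge\epsilon_n$ and $s_N=1/2$. Put $s_0=\delta=c_2\kappa N$, where the absolute constant $c_2$ satisfies $c_2(60/c_1+640)\le1/10$. For small $\kappa_0$ we have $\max\{N,20\}\,\delta\le s_1$ and $n\delta\ge1$, and $ns_1$ is large.

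**Three quantities of the loss.** Write $h_j=\ell(s_j,0)-\ell(\delta,0)$, so that $h_0=0$. Write

$$G_j=\mathbb E_{A\sim\mathrm{Ber}(s_j)}\big[\ell(s_j,A)-\ell(s_{j-1},A)\big]$$

for the expected saving from underpredicting a Bernoulli mean by one scale. With $1\le j\le N$, define

$$\Gamma=\max_{u,v\in\{\delta,\pm s_1,\dots,\pm s_N\}}\big(\phi(u)-\phi(v)\big),\qquad G=\big(\max_jG_j\big)_+,\qquad h=\big(\min_jh_j/s_j\big)_+ .$$

Here $\Gamma$ measures sensitivity to the target, $G$ measures bias, and $h$ is the cheapest charge per unit of error.

We have $G_j/s_j=(1/s_j-1)(h_j-h_{j-1})+\phi(s_j)-\phi(s_{j-1})$. Summation by parts, using $h_0=0$, $s_{j+1}=2s_j$ for $j\ge1$ and $s_N=1/2$, gives

$$\sum_{j=1}^N\frac{G_j}{s_j}=\sum_{j=1}^N\frac{h_j}{2s_j}+\phi(\tfrac12)-\phi(\delta).$$

Since $\sum_j1/s_j\le2/s_1$, it follows that

$$Nh\le2\Gamma+4G/s_1.\tag{10}$$

This inequality is the source of the logarithm.

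**The instance.** Let $s$ be a scale $s_j$ minimizing $h_j/s_j$, and take $m=\lfloor s/(20\delta)\rfloor\ge s/(40\delta)$ target contexts. Let $(u,v)$ attain $\Gamma$, and use the spike lure with mean $u$. Add one more lure context of mass $1/4$ with $A\sim\mathrm{Ber}(s_{j^\star})$, where $j^\star$ maximizes $G_j$.

A decoy makes three independent choices.

1. It predicts $-s$ on one target context and $\delta$ on the others.
2. It predicts $v$ on some set of spike contexts and $u$ on the rest.
3. It predicts either $s_{j^\star-1}$ or $s_{j^\star}$ on the Bernoulli lure.

Since $m\le n$, the class has at most $n2^{k+2}\le e^d$ members.

**Savings on the lures.** Let $Q=\max\{c_1n\epsilon_n\Gamma,\;nG/8\}$. We claim that the best choices 2 and 3 save at least $Q$ relative to $r$, with probability at least $2/5$. Either lure can be left unchanged, so it suffices to consider the one that attains $Q$.

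Predicting $v$ on the clean contexts saves $Z\Gamma$. Lemma C.2 therefore covers the case $Q=c_1n\epsilon_n\Gamma$.

Otherwise $G>0$. The saving from predicting $s_{j^\star-1}$ is a sum of $n$ i.i.d. variables with mean $G/8$. Each takes at most three values, and each value has probability at least $s_1/8$. The variable thus lies within $\sqrt{8/s_1}$ standard deviations of its mean. By the Berry–Esseen theorem, the sum reaches its mean with probability at least $1/2-O((ns_1)^{-1/2})\ge2/5$.

**Cost on a target.** Fix the first target context. In an ideal batch it has $n/(2mC)$ discordant pairs in expectation. Predicting $-s$ instead of $\delta$ costs at most $hs$ when $A=0$, and at most $\Gamma$ when $A=1$. So the positive part of the cost has expectation at most

$$\frac n{2mC}(hs+\delta\Gamma)\le\frac{20n\delta}C\Big(h+\frac{\delta\Gamma}{s_1}\Big)=20c_2n\epsilon_n\Big(Nh+\frac{N\delta}{s_1}\Gamma\Big).$$

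By (10), $N\delta\le s_1$ and $\epsilon_n\le s_1$, this is at most $60c_2n\epsilon_n\Gamma+80c_2nG\le Q/10$. By Markov's inequality, the cost exceeds $Q$ with probability at most $1/10$.

**Conclusion.** A decoy is selected with probability at least $3/10$. By symmetry, each target context receives the prediction $-s$ with probability at least $3/(10m)\ge6\delta/s$, and otherwise receives $\delta$. Hence

$$\mathbb Ee^{\eta f(x)}\le e^{\eta\delta}-\frac{6\delta}s\big(1-e^{-\eta s}\big)\le1+2\eta\delta-3\eta\delta=1-\eta\delta .$$

Lemma C.1 gives regret at least $\delta/8\gtrsim\kappa\log(1/\kappa)$. ∎

### C.5 Proof of Theorem 4

Both parts use $m=1$, $k=\lfloor d/2\rfloor$ lure contexts, and the decoys of C.3. Only the lure changes, and only the lure contributes to $L^\star$. As before, we may assume $\tau>0$. By (8), (9) and Lemma C.1, it suffices to show that some decoy saves at least $5\tau n\delta/C$ on the lure with probability at least $3/4$.

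**Part 1.** Give each lure context mass $2/n$, with $R(x,1)\sim\mathrm{Ber}(1/4)$ and $R(x,0)\sim\mathrm{Ber}(3/4)$. The mean gap is $-1/2$, and $L^\star\le d/n$.

Let $Z$ count the lure contexts that hold exactly one discordant pair, that pair having $A=1$. Then

$$\mathbb EZ=\frac k{16}(1-1/n)^{n-1}\ge\frac k{16e}.$$

Two given contexts both count with probability $\frac{n-1}{256n}(1-2/n)^{n-2}$. This is at most $n/(n-1)$ times the product of the marginals, so $\mathrm{Var}\,Z\le\mathbb EZ+(\mathbb EZ)^2/(n-1)$. For large $d_0$, Chebyshev's inequality gives $Z\ge k/100$ with probability at least $3/4$.

By convexity, some decoy saves at least $Z\tau/(4\delta)$. This suffices when $\delta^2$ is a small constant times $Cd/n$.

**Part 2.** Let $\nu=Ln/d\ge1$ and $\delta=c_3C\sqrt{Ld/n}$, with $c_3$ a small constant. Then $\delta\sqrt\nu=c_3CL\le c_3$. Give each lure context mass $2\nu/n$, with $R(x,0)\sim\mathrm{Ber}(1/2)$ and $R(x,1)\sim\mathrm{Ber}(1/2-\delta)$. The mean gap is $-\delta$, and $L^\star\le L$.

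For $A\in\{0,\pm1\}$, every loss satisfies $\ell(-\delta,A)-\ell(\delta,A)=\tau A$. The best decoy therefore saves $\tau Y$, where $Y=\sum_j(Y_j)_+$ and $Y_j$ is the sum of $A$ over the discordant pairs in lure context $j$.

Each $Y_j$ is a sum of $n$ i.i.d. variables in $\{0,\pm1\}$. It has mean $-\nu\delta$, variance in $[\nu/4,\nu/2]$, and fourth central moment $O(\nu^2)$. Hölder's inequality gives $\mathbb E|Y_j-\mathbb EY_j|\gtrsim\sqrt\nu$. For small $c_3$, it follows that $\mathbb E(Y_j)_+\ge c_4\sqrt\nu$ with $c_4$ absolute.

Each sample moves $Y$ by at most one, and only if it is a discordant lure pair. The Efron–Stein inequality gives $\mathrm{Var}\,Y\le2k\nu$. For large $d_0$, therefore, $Y\ge c_4k\sqrt\nu/2$ with probability at least $3/4$. This exceeds $5n\delta/C=5c_3d\sqrt\nu$ when $c_3$ is small. ∎

## D PROOFS OF THE EXTENSIONS

### D.1 Proof of Theorem 5

The proof of Theorem 2 uses only that predictions are functions of $z$ with values in $[-1,1]$, so it applies to $\chi(g_f)$. When $y=y'$ all predictions vanish, and we may replace the label by zero. A label with success probability $P$ has variance $4P(1-P)$, which is at most twice its entropy in nats. With $B_t=B(\chi(g^\star),\chi(g_t))$, Theorem 2, Jensen's inequality and Assumption 1 give

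$$\mathbb E^\star B_t\lesssim C\Lambda\big(\sqrt{\mathcal Hd/n}+d/n\big).$$

Under $\mathbb E^\star$ we have $g^\star\ge0$. Lemma 1 with $\gamma=1/4$ gives

$$\chi(g_t)\ge\tfrac34\chi(g^\star)-E_t,\qquad E_t:=\lambda/4+4B_t .$$

In particular, the negative part of $\chi(g_t)$ is at most $E_t$.

For $|u|\le\bar g$, concavity gives $|\chi(u)|\ge0.46\,|u|/\bar g$. Since $\eta\bar g\le1$, the quantity $(1-e^{-\eta u})/\eta$ is at least $u/2\ge\chi(u)$ when $u\ge0$. It is at least $-2|u|\ge-5\bar g|\chi(u)|$ when $u<0$. Therefore

$$\frac{1-e^{-\eta g_t}}\eta\ge\tfrac34\chi(g^\star)-6\bar gE_t\ge\frac{g^\star}{3\bar g}-6\bar gE_t .$$

Inequality (3), which needs no bound on the gaps, completes the proof. ∎

### D.2 Proof of Theorem 6

Let $\mathcal R_h$ be the mean of $V_h^\star(s)-V_h^{\pi_t}(s)$ over $s\sim d_h^\star$, over $t<T$ and over the run. Then $\mathcal R_1=\mathrm{Reg}_T$ and $\mathcal R_{H+1}=0$.

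Apply (5) at step $h$, with $d_h^\star$ in place of $\rho$. We have

$$g^\star=\big(V_h^\star(s)-Q_h^{\pi_t}(s,y)\big)-\big(V_h^\star(s)-Q_h^{\pi_t}(s,y^\star)\big).$$

Both brackets are nonnegative, with means $\mathcal R_h$ and $\mathcal R_{h+1}$ respectively. Take $\gamma=1/(16H)$, so that $\eta+2\gamma\le1/(4H)$. Then

$$\mathcal R_h-\mathcal R_{h+1}\le\frac{\mathcal R_h+\mathcal R_{h+1}}{4H}+\frac{D_0}{\eta T}+\frac\lambda{8H}+32HC\bar\varepsilon_h .$$

Thus $\mathcal R_h$ is at most $(1+1/H)\mathcal R_{h+1}$ plus $4/3$ times the last three terms. Unroll over $h$, using $(1+1/H)^H\le e$. ∎

### D.3 Proof of Proposition 1

We use the standard Gibbs potential (Zhang, 2006) and the decomposition of B.2(a), with $T$ in place of $n$. Let

$$\Phi_t=\sum_{f\in\mathcal F}\exp\Big(-\beta\sum_{s<t}\big[\ell_\lambda(g_f(z_s),a_s)-\ell_\lambda(g^\star(z_s),a_s)\big]\Big).$$

Then $\Phi_0\le e^d$, and $\Phi_T\ge1$ by Assumption 2. By (1), (6) and Jensen's inequality,

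$$\mathbb E\log\frac{\Phi_{t+1}}{\Phi_t}\le2\beta\Lambda\zeta-\frac\beta2\,\mathbb E\,\mathbb E_{\mathcal D_t}B(g^\star,g_t)+4\beta^2\Lambda^2W.$$

Summing over $t$ bounds $\bar\varepsilon$ by the right side of (7) with $n=T$. Choose $\beta$ as in B.1 and apply Theorem 1. ∎
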